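\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sm}{sm}
\DeclareMathOperator{\kkt}{kkt}

\title{Stochastic smoothing on compact manifolds has complexity
$\Theta(\epsilon^{-7/2})$ when the nonsmooth term is sampled}
\author{Claude}
\date{Autonomous unpublished manuscript}

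\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $\E[\tilde f(x,\xi)+h(c(x,\xi))]$ over a compact
submanifold, where $h$ is convex and Lipschitz. For deterministic $c$, smoothing
with recursive momentum is known to need $\Oc(\epsilon^{-3})$ samples. We show
that this rate cannot be extended to sampled $c$. Suppose that $\tilde f$ is
mean-square smooth and that the sampled Jacobians are uniformly bounded and
Lipschitz. For small $\delta\ge\epsilon^2$, finding a point at which a
$\delta$-accurate convex smoothing of $h$ gives a Riemannian gradient of norm at
most $\epsilon$ takes $\Theta(\epsilon^{-3}\delta^{-1/2})$ oracle calls in the
worst case over all dimensions. The exponent is thus $7/2$ at the usual tolerance
$\delta=\epsilon$. The lower bound holds on the sphere with $h=|\cdot|$, for every
randomized algorithm and every choice of smoothing. A single-loop method with one
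sample per iteration attains it without logarithmic factors. We also treat KKT
points with arbitrary sample-wise multipliers and an almost sure tolerance. If
the Lipschitz constants of $c$ and $\nabla c$ only have bounded second moments,
algorithms that use each sample a bounded number of times need
$\Omega(\epsilon^{-11/3})$ samples to find such a point.
\end{abstract}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{prob}
\min_{x\in\M}\ F(x):=\E_{\xi}\big[\tilde f(x,\xi)+h(c(x,\xi))\big],
\end{equation}
where $\M\subset\R^d$ is a compact embedded submanifold, $h:\R^m\to\R$ is convex
and Lipschitz, and $\tilde f(\cdot,\xi)$ and $c(\cdot,\xi)$ are smooth. We write
$f=\E[\tilde f(\cdot,\xi)]$. In sparse principal component analysis, $h$ is a
regularizer and $c$ is deterministic. In robust subspace recovery and dictionary
learning \cite{Li21}, $h$ is the loss, so the data enter through $c$.

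For deterministic $c$, a standard approach replaces $h$ by its Moreau envelope
with a decreasing parameter \cite{BW,BR,Peng23}. Deng, Peng and Wu \cite{DPW}
combined it with recursive momentum \cite{CO,HG,LKC} in a single loop. They
obtained the complexity $\Oc(\epsilon^{-3})$, improving on the
$\tilde\Oc(\epsilon^{-3.5})$ of \cite{DHWW}. The same bound was later obtained by
a descent ascent method \cite{XJLS}. The exponent $3$ is that of smooth
stochastic optimization \cite{Arj}, so the nonsmooth term comes at no cost. The
gain in \cite{DPW} is attributed to evaluating the smoothed term exactly and
keeping it out of the momentum estimator. This is impossible when $c$ is sampled.
We ask whether some other algorithm can recover the rate.

For sampled $c$, the published bounds that we know have exponent at least $4$.
Stochastic subgradient and model-based methods \cite{DD,Li21} and sample-wise
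smoothing \cite{DG} need $\Oc(\epsilon^{-4})$ samples to approach a nearly
stationary point of $F$, which is a different criterion from that of \cite{DPW}.
For the gradient of the smoothed objective with parameter $\mu$, the usual
analysis of recursive momentum gives $\tilde\Oc(\epsilon^{-3}\mu^{-1})$. In
Euclidean space, \cite{AZ} gives $\tilde\Oc(\epsilon^{-4}+\epsilon^{-2}\mu^{-1})$.

Existing lower bounds do not answer the question. Those of \cite{Arj,PTJ} concern
general smooth samples, and \cite{LP} treats black-box weakly convex functions.
A square-root dependence on the ratio of upper to lower curvature is known for
finite sums \cite{LY,ZG}. In \eqref{prob}, however, the oracle returns the
Jacobian of $c$, which varies slowly however small $\mu$ is. Moreover, every
function on a compact manifold has a maximum, and a hard instance must hide that
stationary point too.

\subsection{Contributions}
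\begin{itemize}
\item We prove that smoothing with accuracy $\delta\ge\epsilon^2$ needs
$\Omega(\epsilon^{-3}\delta^{-1/2})$ oracle calls (Theorem~\ref{thm:lower}). The
instance lives on a high-dimensional sphere and has $h=|\cdot|$, a deterministic
$f$, and a scalar nonlinear $c$ with uniformly bounded and Lipschitz gradient.
The algorithm may be randomized, may reuse samples freely, and may choose the
smoothing at the end.

\item Under Assumption~\ref{ass}, Algorithm~\ref{alg} attains this bound
(Theorem~\ref{thm:upper}). In particular, \cite[Theorem 3.1]{DPW} bounds the sum
of the first $K$ squared smoothed gradients by $\Oc(K^{1/3})$ for
$\mu_k=k^{-1/3}$. With sampled $c$, the best possible bound for this schedule is
$\Theta(K^{4/9})$ (Corollary~\ref{cor}).

\item We allow arbitrary multipliers and replace the uniform bounds on $c$ by
moment bounds. For every finite moment order, algorithms that use each sample a
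bounded number of times then have exponent strictly above $3$
(Theorem~\ref{thm:moment}). We do not claim that these exponents are sharp.
\end{itemize}

Table~\ref{tab} compares the bounds. Two ingredients of the lower bound have
close precedents. Peng, Tang and Jia \cite{PTJ} hide one sign vector per stage in
a finite sum, and Song and Xu \cite{SX} select the first unfinished stage by a
product of gates. The main new ingredient is to store the signs in the phase of
a residual. The phase can be turned over a distance $\sqrt\delta$ with almost no
resistance from any smoothing. The upper bound builds on the observation in
\cite{SARAH} that cocoercivity controls the norm of a recursive estimator.

\begin{table}[ht]
\centering\small
\caption{Oracle complexity for \eqref{prob} with both tolerances of order
$\epsilon$. ``Online'' means that each sample is used $\Oc(1)$ times.}\label{tab}
\begin{tabular}{|c|c|c|c|}
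\hline
Reference & $c$ & Criterion & Complexity\\ \hline
\cite{DPW,XJLS} & deterministic & KKT residual & $\Oc(\epsilon^{-3})$\\ \hline
\cite{DD,Li21,DG} & sampled & near-stationarity & $\Oc(\epsilon^{-4})$\\ \hline
\cite{CO,HG}, applied directly & sampled, uniform bounds & smoothed gradient
 & $\tilde\Oc(\epsilon^{-4})$\\ \hline
\textbf{this paper} & sampled, uniform bounds & smoothed gradient
 & $\Theta(\epsilon^{-7/2})$\\ \hline
\textbf{this paper} & sampled, second moments & KKT residual, online
 & $\Omega(\epsilon^{-11/3})$\\ \hline
\end{tabular}
\end{table}

\subsection{Notations}
We use the Euclidean norm for vectors and the operator norm for matrices. The
standard basis vectors are $e_i$, the unit sphere of $\R^d$ is $\mathbb S^{d-1}$,
and $\nabla c$ is the Jacobian of $c$ in $x$. The symbol $\Oc(s)$ also stands for
a vector of norm at most a constant times $s$, and $s\asymp s'$ means $s=\Oc(s')$
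and $s'=\Oc(s)$. Logarithmic factors are hidden by $\tilde\Oc$.

\section{Preliminary}

\subsection{Riemannian optimization}
Let $\Pj_x$ be the orthogonal projection onto $T_x\M$, so that
$\grad f(x)=\Pj_x\nabla f(x)$, and let $\mathcal R$ be a retraction. By
compactness there is $L_\M$ such that, for $x,x'\in\M$ and $u\in T_x\M$,
\begin{equation}\label{retr}
\begin{gathered}
\|\mathcal R_x(u)-x\|\le L_\M\|u\|,\qquad
\|\mathcal R_x(u)-x-u\|\le L_\M\|u\|^2,\\
\|\Pj_x-\Pj_{x'}\|\le L_\M\|x-x'\|,\qquad \|x-x'\|\le L_\M.
\end{gathered}
\end{equation}
The first two inequalities are in \cite[Appendix B]{BAC}. On $\mathbb S^{d-1}$
with $\mathcal R_x(u)=(x+u)/\|x+u\|$, the value $L_\M=2$ works for all $d$.

\subsection{Moreau envelope and approximate subgradients}
We normalize $h$ to be $1$-Lipschitz. Its Moreau envelope is
\[
h_\mu(w)=\min_y\Big\{h(y)+\frac{\|y-w\|^2}{2\mu}\Big\}
=\max_{\|z\|\le1}\Big\{\langle z,w\rangle-h^*(z)-\frac\mu2\|z\|^2\Big\}.
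\]
The gradient $\nabla h_\mu$ is $\mu^{-1}$-Lipschitz and bounded by $1$ (see
\cite{BW}). With $h_0=h$ and $0\le\mu'\le\mu$, we have
\begin{equation}\label{moreau}
\nabla h_\mu(w)\in\partial h\big(w-\mu\nabla h_\mu(w)\big),\qquad
h_\mu\le h_{\mu'}\le h_\mu+\tfrac12(\mu-\mu').
\end{equation}
The $\delta$-subdifferential of $h$ is
\[
\partial_\delta h(w)=\{z:\ h(w')\ge h(w)+\langle z,w'-w\rangle-\delta
\text{ for all }w'\}.
\]
It contains $\partial h(y)$ whenever $\|y-w\|\le\delta/2$. For $h=|\cdot|$, it
consists of the numbers $z$ with
\begin{equation}\label{abs}
|z|\le1,\qquad zw\ge|w|-\delta.
\end{equation}

\subsection{Stationary point and smoothing problem}
The smoothed objective is $F_\mu(x)=f(x)+\E[h_\mu(c(x,\xi))]$. To cover other
smoothings as well, we use the following two residuals.

\begin{definition}\label{def}
For $x\in\M$, let $\kkt_\delta(x)$ be the infimum of
\[
\big\|\Pj_x\big(\nabla f(x)+\E[\nabla c(x,\xi)^\top z(\xi)]\big)\big\|
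\]
over measurable $z$ with $z(\xi)\in\partial_\delta h(c(x,\xi))$ almost surely.
Let $\sm_\delta(x)$ be the same infimum restricted to \emph{smoothing
multipliers}, that is, to those of the form $z(\xi)=\psi(c(x,\xi))$ with $\psi$ a
Borel map.
\end{definition}

If $\tilde h$ is convex and differentiable and $|\tilde h-h|\le\delta/2$, then
$\psi=\nabla\tilde h$ is admissible. In particular,
\begin{equation}\label{compare}
\kkt_\delta(x)\le\sm_\delta(x)\le\|\grad F_\mu(x)\|\qquad(0<\mu\le\delta).
\end{equation}
The augmented Lagrangian choice $\psi(w)=\nabla h_\mu(w+\mu\bar z)$, with
$\|\bar z\|\le1$ shared by all samples, is admissible for $\mu\le\delta/4$. When
$c$ is deterministic the two residuals coincide, and an $\epsilon$-stationary
point in the sense of \cite{DPW} has $\E[\sm_{2\epsilon}(x)]\le\epsilon$. Lower
bounds for Definition~\ref{def} therefore apply to all these certificates.

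\section{Complexity of smoothing}

We work with the following class of problems.

\begin{assumption}\label{ass}
The inequalities below hold for all $x,x'$ in the convex hull of $\M$.
\begin{enumerate}
\item[A:] $\M$ and $\mathcal R$ satisfy \eqref{retr}, and $h$ is convex and
$1$-Lipschitz.
\item[B:] $\E[\nabla\tilde f(x,\xi)]=\nabla f(x)$,
$\E\|\nabla\tilde f(x,\xi)\|^2\le L_f^2$, and
$\E\|\nabla\tilde f(x,\xi)-\nabla\tilde f(x',\xi)\|^2\le\tilde L^2\|x-x'\|^2$.
\item[C:] $\E\|c(x,\xi)\|<\infty$ and, for every $\xi$,
$\|\nabla c(x,\xi)\|\le L_c$ and
$\|\nabla c(x,\xi)-\nabla c(x',\xi)\|\le L_{\nabla c}\|x-x'\|$.
\end{enumerate}
\end{assumption}

Part C asks of every sample what \cite{DPW} asks of the deterministic map $c$.
A \emph{query} $(x,\xi)$ returns $\tilde f$, $\nabla\tilde f$, $c$ and $\nabla c$
at $(x,\xi)$. An \emph{algorithm} is any measurable randomized rule that knows
$\M$ and $h$, draws independent samples, queries them adaptively at points of
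$\R^d$, and outputs some $\hat x\in\M$. It may query a sample many times.

\subsection{Lower bounds}\label{sec:lower}

The proofs of the next two theorems are given in Section~\ref{sec:pf-lower}.

\begin{theorem}\label{thm:lower}
There are universal constants $c_0,C_0>0$ with the following property. Let
$\epsilon>0$ and $\epsilon^2\le\delta\le c_0$. There is
$d\le C_0\epsilon^{-3}\delta^{-1/2}$ such that, for every algorithm making at most
\[
c_0\,\epsilon^{-3}\delta^{-1/2}
\]
queries, some instance on $\mathbb S^{d-1}$ gives
$\sm_\delta(\hat x)\ge2\epsilon$ with probability at least $3/4$. The instance has
$m=1$, $h=|\cdot|$ and $\tilde f=f$, and satisfies Assumption~\ref{ass} with all
constants at most $C_0$.
\end{theorem}

The second theorem puts no restriction on the multiplier. It weakens the uniform
bounds on $c$ to moment bounds, which is how the noise in $\tilde f$ is treated.

\begin{theorem}\label{thm:moment}
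Let $2\le q<\infty$ and $1\le r\le q$. There are universal constants $c_0,C_0>0$
and a threshold $\epsilon_0(q)>0$ such that the following holds for
$0<\epsilon\le\epsilon_0(q)$. Consider an algorithm that queries each sample at
most $J$ times and draws at most
\[
\frac{c_0}{J}\,\epsilon^{-3-\frac{2r}{q(2r-1)}}
\]
samples. Then some instance on a sphere, with $m=1$, $h=|\cdot|$ and
$\tilde f=f$, gives $\kkt_{2\epsilon}(\hat x)\ge2\epsilon$ with probability at
least $3/4$. The instance satisfies Assumption~\ref{ass} with constants at most
$C_0$, except that $L_c$ and $L_{\nabla c}$ depend on $\xi$ and satisfy
$\E[L_c^q]\le C_0^q$ and $\E[L_{\nabla c}^r]\le C_0^r$.
\end{theorem}

The exponent is $11/3$ for $q=r=2$, and it is $4$ for $q=2$ and $r=1$.

\begin{remark}\label{rem}
Both theorems pass to Stiefel manifolds, with $2\epsilon$ replaced by
$\sqrt2\epsilon$ on the right-hand side. Let the data depend on the first column
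$x_1$ of $X$, and use
$\|\Pj_X(ge_1^\top)\|_F^2\ge\frac12\|(I-x_1x_1^\top)g\|^2$.
The dimension grows as $\epsilon\to0$ and $c$ is nonlinear, so we make no claim
for fixed dimension or affine $c$. Nor do we claim that the exponent $7/2$ is
necessary for $\kkt_\epsilon$ under the uniform bounds of Assumption~\ref{ass}.
The proof of Theorem~\ref{thm:lower} uses the form $z=\psi(c)$ in an essential way.
\end{remark}

\subsection{The proposed algorithm}\label{sec:upper}

Algorithm~\ref{alg} applies recursive momentum to the whole sampled gradient
\[
g_k(x,\xi)=\Pj_x\big(\nabla\tilde f(x,\xi)
+\nabla c(x,\xi)^\top\nabla h_{\mu_k}(c(x,\xi))\big),
\]
whose mean is $\grad F_{\mu_k}(x)$. For $\omega\in[0,1/2]$ and $c_\tau\in(0,1]$,
its parameters are
\begin{equation}\label{sched}
\mu_k=k^{-\omega},\qquad a_k=k^{-(2-\omega)/3},\qquad
\tau_k=c_\tau k^{-(1+\omega)/3}.
\end{equation}
Thus $\tau_k=c_\tau\sqrt{a_k\mu_k}$. The worst-case smoothness $1/\mu_k$ of a
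sample would only justify the shorter step $\mu_k\sqrt{a_k}$.

\begin{algorithm}[ht]
\caption{Riemannian smoothing with recursive momentum for a sampled nonsmooth
term.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_1\in\M$ and the parameters \eqref{sched}.
\STATE Draw $\xi_1$ and set $G_1=g_1(x_1,\xi_1)$.
\FOR{$k=1,2,\dots$}
\STATE Set $x_{k+1}=\mathcal R_{x_k}(-\tau_kG_k)$ and draw $\xi_{k+1}$.
\STATE Set $G_{k+1}=g_{k+1}(x_{k+1},\xi_{k+1})
+(1-a_k)\Pj_{x_{k+1}}\big(G_k-g_k(x_k,\xi_{k+1})\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following bound is proved in Section~\ref{sec:pf-upper}.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds. There are $c_\tau,C>0$, depending only
on $L_\M,L_f,\tilde L,L_c,L_{\nabla c}$, such that for all $\omega\in[0,1/2]$ and
$K\ge2$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{cum}
\sum_{k=1}^K\E\|\grad F_{\mu_k}(x_k)\|^2\le CK^{(1+\omega)/3}.
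\end{equation}
\end{theorem}

Together with Theorem~\ref{thm:lower}, this determines the complexity.

\begin{corollary}\label{cor}
Suppose that Assumption~\ref{ass} holds, and let $i_K$ be uniform on
$\{\lceil K/2\rceil,\dots,K\}$.
\begin{enumerate}
\item[(i)] Let $0<\epsilon<1$ and $\epsilon^2\le\delta\le1$. For suitable $\omega$
and $K=\Oc(\epsilon^{-3}\delta^{-1/2})$, Algorithm~\ref{alg} gives
$\mu_{i_K}\le\delta$ and $\E\|\grad F_{\mu_{i_K}}(x_{i_K})\|\le\epsilon$. For
$\delta=\epsilon$, one takes $\omega=2/7$ and $K=\Oc(\epsilon^{-7/2})$.
\item[(ii)] Let $\omega\in(0,1/2]$ and let $K$ be large enough. For every
algorithm with at most $J$ queries per iteration, some instance as in
Theorem~\ref{thm:lower} makes the left-hand side of \eqref{cum} at least
$c_JK^{(1+\omega)/3}$, where $c_J>0$ depends only on $J$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Put $K_0=\epsilon^{-3}\delta^{-1/2}$ and define $\omega$ by
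$K_0^{-\omega}=\delta$. Then $\omega\in[0,1/2]$ and
$K_0^{-(2-\omega)/6}=\epsilon$. For $K\ge2K_0$ we have $\mu_{i_K}\le\delta$. By
\eqref{cum} and Jensen's inequality, the expected gradient norm is at most
$\sqrt{2C}K^{-(2-\omega)/6}\le\sqrt{2C}(K_0/K)^{1/4}\epsilon$. Take $K$ to be a
large multiple of $K_0$.

(ii) Put $\delta=(K/2)^{-\omega}$ and $\epsilon=c_1K^{-(2-\omega)/6}$. For small
$c_1=c_1(J)$ and large $K$, we have $\epsilon^2\le\delta\le c_0$ and
$JK\le c_0\epsilon^{-3}\delta^{-1/2}$. Apply Theorem~\ref{thm:lower} to the output
$x_{i_K}$. By \eqref{compare}, the sum in \eqref{cum} is at least
$\frac K2\epsilon^2$.
\end{proof}

\begin{remark}
In (i), the point $y(\xi)=\prox_{\mu_{i_K}h}(c(x_{i_K},\xi))$ is surely within
$\delta$ of $c(x_{i_K},\xi)$, and the multiplier lies in $\partial h(y(\xi))$.
The output therefore meets the criterion of \cite{DPW} sample by sample. Unlike
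the method of \cite{DPW}, Algorithm~\ref{alg} needs upper bounds on the problem
constants in order to set $c_\tau$.
\end{remark}

\section{Proof of main results}

\subsection{Common lemmas}\label{sec:common}

Both lower bounds use one family of instances. It hides $T$ \emph{keys}
$s_1,\dots,s_T\in\{\pm1\}^n$, and we put $u_i=s_i/\sqrt n$. We show that a nearly
stationary point locates every key, while a query reads at most one bit of one
key. In Theorem~\ref{thm:lower}, $n\asymp\epsilon^{-2}$. Passing to the next key
takes a distance of order $\sqrt\delta$ at a slope of order $\epsilon$, which
leaves room for $T\asymp\epsilon^{-1}\delta^{-1/2}$ keys.

Fix a $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on
$[1,\infty)$ and $\chi'>0$ on $(0,1)$. Write
$\chi_{s,s'}(\rho)=\chi((\rho-s)/(s'-s))$. Let $\eta>0$ be a small universal
constant, fixed in Lemma~\ref{lem:barrier}, and put $\nu=\eta^3$. In this
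subsection, the constants in $\Oc(\cdot)$ depend only on $\chi$.

The parameters are $n,T\in\mathbb N$, $\lambda,\ell,A,M>0$ and $p\in(0,1]$. With
$\gamma:=pM/\sqrt n$, we require
\begin{equation}\label{cond}
\lambda\le\ell\le\nu,\quad \lambda\sqrt T\le\nu,\quad pA\le\nu\ell,\quad
\gamma\ell\le\nu\lambda^2,\quad \delta+\lambda\gamma/p\le\nu A.
\end{equation}
In particular, $\gamma\le\nu\lambda$. Let $d=(n+1)(T+1)+1$, and write $x\in\R^d$ as
\[
x=(t,w),\qquad w=(\lambda y_0,\lambda y_1,\dots,\lambda y_T,\ell v),\qquad
t\in\R,\quad y_i\in\R^n,\quad v\in\R^{T+1}.
\]
For $1\le i\le T$ and $1\le j\le n$, define
\[
\begin{gathered}
\rho_i=\|y_i-u_i\|,\qquad \beta_i=\tfrac\pi2\chi_{1/8,1/4}(\rho_i),\\
\alpha_i(v)=1-\chi_{1/4,1/2}(\|v-e_i\|),\qquad
\phi_j(v)=\tfrac\pi2\sum_{i=1}^Ts_{ij}\alpha_i(v).
\end{gathered}
\]
The functions $\alpha_i$ have disjoint supports. Define unit vectors in
$\R^{T+1}$ by $\Sigma^{T+1}=e_{T+1}$ and
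$\Sigma^i=\sin\beta_i\,e_i+\cos\beta_i\,\Sigma^{i+1}$, and put $\Sigma=\Sigma^1$.
If $\beta_1=\dots=\beta_{i-1}=0$ and $\beta_i=\pi/2$, then $\Sigma=e_i$. Let
\[
\begin{aligned}
V&=\sum_{i=1}^T\chi_{0,1/2}(\rho_i)+\eta\sqrt{1+\|v-\Sigma\|^2}
+\eta^2\sum_{i=1}^T\alpha_i(v)\,\chi_{0,8}(\|y_0-y_i\|),\\
U(w)&=\tfrac12\dist^2(w,\mathcal K)+\lambda^2V,\qquad
\mathcal K=\{w:\ \|y_0\|\le4,\ \|y_i\|\le1\ (1\le i\le T),\ \|v\|\le1\}.
\end{aligned}
\]
The first term of $V$ places a well at each $u_i$. The second draws $v$ towards
$e_i$, where $i$ is the first block outside its well. The third then ties the
shared block $y_0$ to $y_i$.

Let $\sigma(t)=\sin\pi t$ for $|t|\le1/2$ and $\sigma(t)=\operatorname{sign}t$
otherwise. A sample $\xi=(b,j,\theta)$ has independent entries: $b$ is Bernoulli
with mean $p$, $j$ is uniform on $\{1,\dots,n\}$, and $\theta$ is uniform on
$[0,2\pi)$. The instance is $\M=\mathbb S^{d-1}$, $h=|\cdot|$, and
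\begin{equation}\label{inst}
f(x)=\sigma(t)\big(U(w)-1\big),\qquad
c(x,\xi)=b\big[A\cos(\theta-\phi_j(v))-M\lambda\,\sigma(t)\,y_{0j}\sin\theta\big].
\end{equation}
The odd factor $\sigma$ serves to hide the maximum as well as the minimum.

\begin{lemma}\label{lem:reg}
Under \eqref{cond}, the following hold on the unit ball.
\begin{enumerate}
\item[(i)] $U(w)=\frac12\|w\|^2+\Oc(\nu)$ and $\nabla U(w)=w+\Oc(\nu)$.
\item[(ii)] $\nabla f$ is bounded by $\Oc(1)$ and is $\Oc(1)$-Lipschitz.
\item[(iii)] $\nabla c(\cdot,\xi)$ is bounded by $\Oc(b(M+A/\ell))$ and is
$\Oc(b(M+A/\ell^2))$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
We first bound the derivatives of $\Sigma$ in $\beta$. Put
$R_i=\prod_{k<i}\cos\beta_k$ and
$E_i=\cos\beta_i\,e_i-\sin\beta_i\,\Sigma^{i+1}$. The vectors $E_i$ are
orthonormal and $\partial_i\Sigma=R_iE_i$, so $\|D\Sigma\|\le1$. Since $R_i$ is
the last coordinate of the same map built from $i-1$ angles, $\|\nabla R_i\|\le1$.
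Hence, for any direction $\dot\beta$,
\[
D^2\Sigma[\dot\beta,\dot\beta]=-\sum_i\dot\beta_i^2R_i\Sigma^i
+2\sum_i\dot\beta_i\langle\nabla R_i,\dot\beta\rangle E_i
\]
has norm at most $3\|\dot\beta\|^2$.

Each radial function $\chi_{s,s'}(\|\cdot\|)$ above is smooth, and its gradient
and Hessian are $\Oc(1)$ in every dimension. The angles $\beta_i$ depend on
separate blocks, and locally at most one $\alpha_i$ is nonzero. The chain rule
therefore gives $\|\nabla^2V\|=\Oc(1)$ and $\|\nabla V\|=\Oc(\sqrt T)$ in the
variables $(y,v)$. Also $|V|=\Oc(T+\|v\|)$, and the first two derivatives of
$\phi_j$ are $\Oc(1)$.

Since $\lambda\le\ell$ and $\|v\|\le1/\ell$, the function $\lambda^2V$ has value
$\Oc(\nu)$, gradient $\Oc(\nu)$ and Hessian $\Oc(1)$ in the variable $w$. The
convex set $\mathcal K$ contains $0$ and has radius $\Oc(\nu)$. This proves (i)
and shows that $\nabla U$ is $\Oc(1)$-Lipschitz. As $\sigma'$ is bounded and
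Lipschitz, (ii) and (iii) follow by differentiating \eqref{inst}.
\end{proof}

The next lemma is the core of the construction.

\begin{lemma}\label{lem:barrier}
Let $\eta$ be a sufficiently small universal constant, let \eqref{cond} hold, and
let $x\in\mathbb S^{d-1}$. Suppose that either
\begin{enumerate}
\item[(a)] $\sm_\delta(x)<\nu\gamma$, or
\item[(b)] $\kkt_\delta(x)<\nu\gamma$ and $pA\le\nu\lambda^2$.
\end{enumerate}
Then $\rho_i<1/8$ for all $1\le i\le T$.
\end{lemma}

\begin{proof}
Choose an admissible multiplier $z$ such that
$\Xi:=\nabla f(x)+\E[z\nabla c(x,\xi)^\top]$ has $\|\Pj_x\Xi\|\le\nu\gamma$. Let
$\E_j$ denote expectation given $b=1$ and $j$, and define
\[
\zeta_j=\frac{\E_j[z\sin\theta]}{\sqrt n},\qquad
\kappa=\frac{pA}n\sum_{j=1}^n\E_j[z\sin(\theta-\phi_j(v))]\,\nabla\phi_j(v).
\]
The nonzero blocks of $\E[z\nabla c^\top]$ are
$-\sigma'(t)\gamma\langle\lambda y_0,\zeta\rangle$ in $t$, $-\sigma(t)\gamma\zeta$
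in $\lambda y_0$, and $\kappa/\ell$ in $\ell v$. Since $|z|\le1$, we have
$\|\zeta\|\le1$ and $\kappa=\Oc(pA)$.

In case (a) there is a better bound on $\kappa$. For fixed $j$, the residual $c$
is a sinusoid in $\theta$. Reflecting $\theta$ about a maximizer preserves $c$ and
changes the sign of $\partial_\theta c$. Thus $\E_j[\psi(c)\,\partial_\theta c]=0$,
which gives $A|\E_j[z\sin(\theta-\phi_j)]|\le M\lambda|y_{0j}|$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{kappa}
\kappa=\Oc(\gamma\lambda\|y_0\|)\qquad\text{in case (a)}.
\end{equation}

\textbf{Step 1: $|t|>1/2$.} Suppose that $|t|\le1/2$. By Lemma~\ref{lem:reg}(i)
and \eqref{cond}, we have $\Pj_x\Xi=\grad f_0(x)+\Oc(\nu)$, where
$f_0=\sigma(t)(\frac12\|w\|^2-1)$. On the sphere $f_0=-\frac12\sigma(t)(1+t^2)$, so
\[
\|\grad f_0(x)\|=\sqrt{1-t^2}\,\Big(\frac\pi2(1+t^2)\cos\pi t+t\sin\pi t\Big)
\ge\frac15.
\]
For the last inequality, use the first term in the bracket when $|t|\le1/3$ and
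the second otherwise. This contradicts $\|\Pj_x\Xi\|\le\nu\gamma$.

Hence $\sigma(t)=\pm1$ and the $t$-component of $\Xi$ vanishes. It follows that
$\|\Pj_x\Xi\|\ge|t|\|\Xi\|$, so $\|\Xi\|\le2\nu\gamma$. Let $\Nc_R(y)$ be $y$ minus
its projection onto the centered ball of radius $R$. After rescaling, the blocks
of $\sigma(t)\Xi$ give
\begin{align}
\Nc_1(y_i)+\nabla_{y_i}V&=\Oc(\nu\gamma/\lambda)\qquad(1\le i\le T),\label{E1}\\
\Nc_4(y_0)+\nabla_{y_0}V&=(\gamma/\lambda)\zeta+\Oc(\nu\gamma/\lambda),\label{E2}\\
(\ell/\lambda)^2\Nc_1(v)+\nabla_vV&=-\sigma(t)\kappa/\lambda^2+\Oc(\nu).\label{E3}
\end{align}
We use repeatedly that $\gamma/\lambda\le\nu=\eta^3$, and that
$\langle\Nc_R(y),y-y'\rangle\ge0$ whenever $\|y'\|\le R$.

\textbf{Step 2: no block lies on the slope of its well.} In \eqref{E1}, the last
two terms of $V$ contribute $\Oc(\eta)$. Taking the inner product with
$(y_i-u_i)/\rho_i$ gives $\chi_{0,1/2}'(\rho_i)=\Oc(\eta)$, which is also true if
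$\rho_i=0$. Therefore $\rho_i\notin[1/8,1/4]$. Returning to \eqref{E1}, we get
$\|y_i\|\le1+\Oc(\eta)\le2$. Since $\nabla_{y_0}V=\Oc(\eta^2)$, equation
\eqref{E2} gives $\|y_0\|\le5$.

Suppose that the lemma fails, and let $i$ be the first index with $\rho_i>1/4$.
All the angles are locally constant, so $\Sigma=e_i$ near $x$.

\textbf{Step 3: $v$ is close to $e_i$.} The right-hand side of \eqref{E3} is
$\Oc(\nu)$. This follows from \eqref{kappa} in case (a), and from
$\kappa=\Oc(pA)$ in case (b). The third term of $V$ contributes $\Oc(\eta^2)$. If
$v\ne e_i$, the inner product of \eqref{E3} with $(v-e_i)/\|v-e_i\|$ gives
\[
\eta\,\frac{\|v-e_i\|}{\sqrt{1+\|v-e_i\|^2}}=\Oc(\eta^2).
\]
Hence $\|v-e_i\|<1/4$. Thus $\alpha_i(v)=1$, the other $\alpha_k(v)$ vanish, and
$\phi_j(v)=\frac\pi2s_{ij}$.

\textbf{Step 4: $\|y_0\|\le4$.} Otherwise $2\le\|y_0-y_i\|\le7$. The inner product
of \eqref{E2} with $(y_0-y_i)/\|y_0-y_i\|$ then gives
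$\eta^2\min_{[2,7]}\chi_{0,8}'=\Oc(\eta^3)$, which is false for small $\eta$.

\textbf{Step 5: the sampled term pushes $y_i$ towards $u_i$.} By Step 3, for
$b=1$ the residual $c$ differs from $As_{ij}\sin\theta$ by at most
$M\lambda|y_{0j}|$. So \eqref{abs} yields
\[
A|\sin\theta|-\delta-2M\lambda|y_{0j}|\le zAs_{ij}\sin\theta\le A|\sin\theta|.
\]
Take $\E_j$ and use $\E|\sin\theta|=2/\pi$ and $M/\sqrt n=\gamma/p$. By
\eqref{cond},
\[
\Big\|\zeta-\frac2\pi u_i\Big\|\le\frac{\delta+2\lambda\gamma\|y_0\|/p}{A}\le8\nu.
\]
Now add \eqref{E1} and \eqref{E2}. We have $\Nc_4(y_0)=0$, the second term of $V$
contributes nothing, and the two gradients of $\chi_{0,8}(\|y_0-y_i\|)$ cancel.
Therefore
\[
\Nc_1(y_i)+\chi_{0,1/2}'(\rho_i)\frac{y_i-u_i}{\rho_i}
=\frac\gamma\lambda\Big(\frac2\pi u_i+\Oc(\nu)\Big).
\]
The left-hand side has a nonnegative inner product with $y_i-u_i$, and
$\rho_i\le3$. Hence $\langle u_i,u_i-y_i\rangle\le\Oc(\nu)$. On the other hand,
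\[
2\langle u_i,u_i-y_i\rangle=\rho_i^2+1-\|y_i\|^2\ge\tfrac1{16}-\Oc(\eta).
\]
These two bounds are incompatible for small $\eta$.
\end{proof}

We say that a point \emph{finds key $i$} if it has $\rho_i<1/2$.

\begin{lemma}\label{lem:info}
Draw the keys independently and uniformly, and run an algorithm that makes at
most $N$ queries. The probability that its output finds every key and that at
most $nT/4$ of its queries have $b=1$ is at most $T(N+1)e^{-n/5}$.
\end{lemma}

\begin{proof}
Say that a query has \emph{type $i$} if $b=1$ and $\|v-e_i\|<1/2$. A query has at
most one type. On the event in question, some $i$ therefore has at most $n/4$
queries of type $i$.

Fix $i$, the other keys, the sequence of samples, and the internal randomness of
the algorithm. At a point that does not find key $i$, the values of $f$ and
$\nabla f$ do not depend on $s_i$. The values of $c$ and $\nabla c$ depend on
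$s_i$ only for a query of type $i$, and then only through the bit $s_{ij}$.

For each string of $\lfloor n/4\rfloor$ signs, simulate the algorithm as if key
$i$ were never found. Use the next sign as $s_{ij}$ at each query of type $i$, and
stop if a sign is needed and none is left. The query points and outputs of these
simulations form a set of at most $2^{n/4}(N+1)$ points, which does not depend on
$s_i$. If the true run finds key $i$ and has at most $n/4$ queries of type $i$,
then the first point that finds the key lies in this set.

For a fixed point, $\|y_i-u_i\|<1/2$ implies
$\langle u_i,y_i/\|y_i\|\rangle>\sqrt3/2$. By Hoeffding's inequality, this has
probability at most $e^{-3n/8}$. Since $2^{n/4}e^{-3n/8}\le e^{-n/5}$, a union
bound over the points and over $i$ completes the proof.
\end{proof}

\subsection{Proof of Section~\ref{sec:lower}}\label{sec:pf-lower}

From now on $\nu$ is a fixed universal constant. Given $p$, $M$ and $\ell$, both
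proofs set
\begin{equation}\label{par}
n=\Big\lfloor\Big(\frac{\nu pM}{2\epsilon}\Big)^2\Big\rfloor,\qquad
\lambda=\sqrt{\gamma\ell/\nu},\qquad T=\lfloor\nu^2/\lambda^2\rfloor.
\end{equation}
If $n\ge1$, then $2\epsilon\le\nu\gamma\le4\epsilon$. The second and fourth
conditions in \eqref{cond} hold by construction. If $\lambda\le\nu$, then
$T\asymp1/(\epsilon\ell)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $p=M=1$, $\ell=8\nu^{-2}\sqrt\delta$ and $A=\ell^2$. For small $c_0$ we have
$n\ge1$ and $\ell\le\nu$, so $pA\le\nu\ell$. Since $\epsilon\le\sqrt\delta$, we
have $\gamma\le\nu\ell/2$. This gives $\lambda\le\ell$ and
\[
\delta+\lambda\gamma\le\nu^4\ell^2/64+\nu\ell^2/2\le\nu A.
\]
Thus \eqref{cond} holds, and Lemma~\ref{lem:reg} gives Assumption~\ref{ass} with
universal constants. Moreover, $d\asymp nT\asymp\epsilon^{-3}\delta^{-1/2}$.

For small $c_0$, the algorithm makes $N\le nT/4$ queries. Since
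$n\asymp\epsilon^{-2}$ and $T=\Oc(n)$, we also have $T(N+1)e^{-n/5}\le1/4$. By
Lemma~\ref{lem:info} and averaging, there is a choice of keys for which the output
finds every key with probability at most $1/4$. Outside this event,
Lemma~\ref{lem:barrier}(a) gives $\sm_\delta(\hat x)\ge\nu\gamma\ge2\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Take $\delta=2\epsilon$, $B=9\nu^{-4}$, and
\[
p=\epsilon^{r/(2r-1)},\qquad M=p^{-1/q},\qquad \ell=Bp,\qquad A=B\gamma.
\]
Then $\epsilon\le p\le\sqrt\epsilon$, so $pM/\epsilon\ge\epsilon^{-1/(2q)}$ and $n$
grows at least like a constant times $\epsilon^{-1/q}$. Since $\gamma/p\le4/\nu$,
we have $\lambda\le6\nu^{-3}p\le\ell$. Consequently,
\[
\delta+\lambda\gamma/p\le\nu\gamma+6\nu^{-3}\gamma\le\nu A,\qquad
pA=\gamma\ell=\nu\lambda^2.
\]
For small $\epsilon$, also $\ell\le\nu$ and $\gamma\le\nu$. Thus \eqref{cond} and
the extra condition of Lemma~\ref{lem:barrier}(b) hold.

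We have $A/\ell=\Oc(1)$ and $A/\ell^2=\Oc(\epsilon/p^2)=\Oc(p^{-1/r})$. As
$r\le q$, Lemma~\ref{lem:reg} gives $L_c=\Oc(b\,p^{-1/q})$ and
$L_{\nabla c}=\Oc(b\,p^{-1/r})$. The moment bounds follow.

Finally, $nT/p\asymp M^2\epsilon^{-3}=\epsilon^{-3-2r/(q(2r-1))}$. For small $c_0$,
the algorithm therefore draws at most $nT/(32Jp)$ samples. The expected number of
queries with $b=1$ is at most $nT/32$. By Markov's inequality, this number exceeds
$nT/4$ with probability at most $1/8$. Both $T$ and the total number of queries
are polynomial in $1/\epsilon$, so the bound in Lemma~\ref{lem:info} is at most
$1/8$ for $\epsilon\le\epsilon_0(q)$. We conclude as before, using
Lemma~\ref{lem:barrier}(b).
\end{proof}

\subsection{Proof of Section~\ref{sec:upper}}\label{sec:pf-upper}

In this subsection, $C$ and the constants in $\Oc(\cdot)$ depend only on the
constants in Assumption~\ref{ass}, and not on $c_\tau$ or $\omega$. Note that
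$\tau_k/\mu_k\le c_\tau$, because $\omega\le1/2$. Put
\[
\bar g_k=\grad F_{\mu_k}(x_k),\quad N_k=\E\|\bar g_k\|^2,\quad
D_k=\E\|G_k\|^2,\quad H_k=\E\|G_k-\bar g_k\|^2.
\]
These quantities are finite by induction on $k$. We also track the change of the
multiplier along a step. With $\xi=\xi_{k+1}$, define
\[
z=\nabla h_{\mu_k}(c(x_k,\xi)),\qquad
z'=\nabla h_{\mu_{k+1}}(c(x_{k+1},\xi)),\qquad Q_k=(1-a_k)\E\|z'-z\|^2.
\]
The next lemma shows that $Q_k$ increases the estimation error but decreases the
norm of the estimator.

\begin{lemma}\label{lem:step}
If $c_\tau$ is small enough, then for all $k\ge1$,
\begin{align}
H_{k+1}&\le(1-a_k)H_k+C(Q_k+\tau_k^2D_k+a_k^2),\label{recH}\\
D_{k+1}&\le(1+C\tau_k)D_k-\frac{\mu_k}{2\tau_k}Q_k+a_kN_{k+1}+Ca_k^2
+\frac{\mu_k}{\tau_kk^2}.\label{recD}
\end{align}
\end{lemma}

\begin{proof}
Let $\E_k$ denote expectation over $\xi=\xi_{k+1}$ given the past. Write
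$\Delta=g_{k+1}(x_{k+1},\xi)-g_k(x_k,\xi)$ and
$\Delta c=c(x_{k+1},\xi)-c(x_k,\xi)$. By \eqref{retr} and Assumption~\ref{ass},
\[
\begin{gathered}
\Delta=\Pj_{x_k}\nabla c(x_k,\xi)^\top(z'-z)+\Upsilon,\qquad
\E_k\|\Upsilon\|^2\le C\tau_k^2\|G_k\|^2,\\
\Delta c=-\tau_k\nabla c(x_k,\xi)G_k+\Oc(\tau_k^2\|G_k\|^2).
\end{gathered}
\]
In particular,
\begin{equation}\label{Delta}
\E\|\Delta\|^2\le C\big(\E\|z'-z\|^2+\tau_k^2D_k\big).
\end{equation}
By \eqref{moreau} and the monotonicity of $\partial h$, we have
$\langle z'-z,\Delta c-\mu_{k+1}z'+\mu_kz\rangle\ge0$. Since $\|z'\|\le1$ and
$\mu_k-\mu_{k+1}\le\mu_k/k$, this gives
\[
\langle z'-z,\Delta c\rangle\ge\mu_k\|z'-z\|^2-\frac{\mu_k}k\|z'-z\|
\ge\frac{\mu_k}2\|z'-z\|^2-\frac{\mu_k}{2k^2}.
\]
The vector $G_k$ is tangent at $x_k$, and $\|z'-z\|\le2$. The expansions of
$\Delta$ and $\Delta c$ therefore yield
\begin{equation}\label{cross}
2\E\langle G_k,\Delta\rangle\le-\frac{\mu_k}{\tau_k}\E\|z'-z\|^2
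+\frac{\mu_k}{\tau_kk^2}+C\tau_kD_k.
\end{equation}

Let $\upsilon=g_{k+1}(x_{k+1},\xi)-\bar g_{k+1}$, so that $\E_k\upsilon=0$ and
$\E_k\|\upsilon\|^2\le C$. Then $G_{k+1}=\Pj_{x_{k+1}}W$, where
\[
W=(1-a_k)(G_k+\Delta)+a_k\bar g_{k+1}+a_k\upsilon.
\]
Since $\E_k\Delta=\bar g_{k+1}-\bar g_k$, we have
\[
W-\bar g_{k+1}=(1-a_k)(G_k-\bar g_k)+(1-a_k)(\Delta-\E_k\Delta)+a_k\upsilon.
\]
The last two terms have conditional mean zero, and the projection fixes
$\bar g_{k+1}$ and is nonexpansive. So \eqref{Delta} gives \eqref{recH}.

Next, convexity of the squared norm and
$2a_k\langle\Delta,\upsilon\rangle\le\|\Delta\|^2+a_k^2\|\upsilon\|^2$ give
\[
D_{k+1}\le\E\|W\|^2\le(1-a_k)\big(D_k+2\E\langle G_k,\Delta\rangle
+2\E\|\Delta\|^2\big)+a_kN_{k+1}+Ca_k^2.
\]
Insert \eqref{Delta} and \eqref{cross}. Since $\mu_k/\tau_k\ge1/c_\tau$, half of
the negative term absorbs $C\E\|z'-z\|^2$ when $c_\tau$ is small. This proves
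\eqref{recD}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $S=\sum_{k\le K}(N_k+D_k)$, and note that
$\sum_{k\le K}a_k\le3K^{(1+\omega)/3}$.

We first bound the changes of the multiplier. Put
$w_k=\tau_k/(\mu_ka_k)=c_\tau k^{(1+\omega)/3}$ and $w_0=0$. Then
$w_k\tau_k=c_\tau^2$, $w_ka_k\le c_\tau$ and $0\le w_k-w_{k-1}\le c_\tau$. Multiply
\eqref{recD} by $2w_k$ and use $1/(a_kk^2)\le a_k$ to get
\[
Q_k/a_k\le2w_k(D_k-D_{k+1})+Cc_\tau(D_k+N_{k+1})+Ca_k.
\]
Summation by parts yields
\begin{equation}\label{sumQ}
\sum_{k<K}Q_k/a_k\le Cc_\tau S+CK^{(1+\omega)/3}.
\end{equation}

Next we bound the estimation error. Divide \eqref{recH} by $a_k$ and sum over
$k<K$. We have $a_1=1$, $H_1\le C$, $\tau_k^2/a_k\le c_\tau^2$, and
$1/a_k-1/a_{k-1}\le2/3$ for $k\ge2$. Hence
\[
\sum_{k<K}H_k\le H_1+\frac23\sum_{k<K}H_k-H_K
+C\sum_{k<K}\big(Q_k/a_k+c_\tau^2D_k+a_k\big).
\]
Together with \eqref{sumQ}, this gives
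\begin{equation}\label{sumH}
\sum_{k\le K}H_k\le Cc_\tau S+CK^{(1+\omega)/3}.
\end{equation}

Finally we use descent. On the convex hull of $\M$, the gradient $\nabla F_\mu$ is
bounded by $C$ and is $C/\mu$-Lipschitz for $\mu\le1$. By \eqref{retr},
\[
F_{\mu_k}(x_{k+1})\le F_{\mu_k}(x_k)-\tau_k\langle\bar g_k,G_k\rangle
+\frac{C\tau_k^2}{\mu_k}\|G_k\|^2.
\]
Let $\Psi_k=\E[F_{\mu_k}(x_k)]+\mu_k/2-\min_\M F$. By \eqref{moreau} and the
boundedness of $\M$, we have $0\le\Psi_k\le C$. For small $c_\tau$, the last
display and \eqref{moreau} imply
\[
\Psi_{k+1}\le\Psi_k-\frac{\tau_k}2N_k-\frac{\tau_k}4D_k+\frac{\tau_k}2H_k.
\]
Divide by $\tau_k$ and sum by parts, as in \cite{LKC,DPW}. Since $\tau_k$
decreases, \eqref{sumH} gives
\[
\frac S4\le\frac C{\tau_K}+\frac12\sum_{k\le K}H_k
\le Cc_\tau S+\frac C{c_\tau}K^{(1+\omega)/3}.
\]
Fixing $c_\tau$ so that $Cc_\tau\le1/8$ proves \eqref{cum}.
\end{proof}

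\section{Conclusion}

The $\Oc(\epsilon^{-3})$ rate of stochastic smoothing depends on the inner map
being deterministic. When it is sampled, with uniformly bounded and Lipschitz
Jacobians, the dimension-free complexity of smoothing with small accuracy
$\delta\ge\epsilon^2$ is $\Theta(\epsilon^{-3}\delta^{-1/2})$, and a single loop
attains it. Under moment bounds alone, algorithms that use each sample a bounded
number of times cannot attain exponent $3$ with any multiplier that meets the
tolerance almost surely. We have not determined the exact exponents under moment
bounds, or the complexity of smoothing when $c$ is affine.

\end{document}
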